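\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=22mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rI}{\mathrm{I}}

\title{A Short Proof of the Regret Bound for\\ Causal Bandits with Propagating Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal bandit problem, the arms are a set $\cA$ of interventions on a known causal graph with $N$ nodes. Yabe et al.\ (2018) gave an algorithm for arbitrary $\cA$ whose simple regret after $T$ experiments is $O(\sqrt{\max\{\gamma^*,N\}\log(|\cA|T)/T})$, where $\gamma^*$ is the value of an experimental design problem.

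We give a short, self-contained proof of this theorem for the same algorithm. The algorithm's reward estimate is an average of estimates built from subsamples of fixed size. The error of such an estimate is a martingale when the nodes are taken in reverse order, so there are no higher-order terms to control. The proof also improves the leading term to $40\sqrt{\gamma^*\log(2|\cA|)/T}$, without increasing the lower-order term.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with a set $\cA$ of unrelated arms, the worst-case simple regret after $T\ge|\cA|$ experiments is of order $\sqrt{|\cA|/T}$. To handle many more arms, a learner needs structure that lets one experiment inform it about several of them. In the causal bandit problem of Lattimore et al.~\cite{lattimore}, this structure is a causal graph. The arms are interventions, and they all share the conditional distributions of the nodes that they leave alone.

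Yabe et al.~\cite{yabe} treated an arbitrary set of interventions with all conditional distributions unknown. Their algorithm first estimates how often each intervention produces each configuration of a node's parents. It then uses these estimates to design the experiments from which rewards are computed. Their main theorem~\cite[Theorem 1]{yabe} bounds its simple regret by
\begin{equation}\label{eq:original}
O\left(\sqrt{\frac{\max\{\gamma^*,N\}\log(|\cA|T)}{T}}\right),
\end{equation}
where $N$ is the number of nodes and $\gamma^*$ is defined in \eqref{eq:gamma}. The notation suppresses a term of order $NC^7\log T/T$, where $C$ is the total number of parent configurations.

\paragraph{Main contribution}
We give a simpler proof of \eqref{eq:original} that leaves the algorithm and its thresholds unchanged. The only result that we quote is Hoeffding's lemma.

The main simplification concerns the second phase. The original proof expands the error of the reward estimate into one term for each subset of the nodes. It bounds the linear terms by a purpose-built Hoeffding inequality for random sample sizes. It bounds the other terms by combining relative and absolute error bounds for all the estimated parameters. We need none of these steps. The reward is multilinear in the parameters, so Jensen's inequality reduces the problem to independent samples of fixed sizes, and one telescoping sum settles that case. Since there are no higher-order terms, the $N$ in $\max\{\gamma^*,N\}$ disappears too.

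For the first phase we keep the plan of~\cite{yabe}, an induction on relative errors, and shorten it in two ways. We measure errors on the square-root scale, where one inequality covers both small and large probabilities. We also view truncation as stopping an experiment, which makes the cost of truncation a stopping probability.

\paragraph{Related studies}
We know of no proof of \eqref{eq:original} other than the original one. Sawarni et al.~\cite{sawarni} obtain regret $\widetilde O(\sqrt{N/T})$ for bounded in-degree, and for much smaller $T$, but their learner may experiment outside $\cA$. Their analysis also separates linear from higher-order terms.

Several of our ingredients appear in reinforcement learning. The telescoping sum is a form of the simulation lemma~\cite{kearns}. Auxiliary estimators and martingale decompositions are used for off-policy evaluation in~\cite{yinwang,yinbaiwang}. Li et al.~\cite{li-offline} obtain independent transitions by subsampling, and pad short samples in their analysis. Subsampling is a step of their algorithm, whereas here it occurs only in the proof. We undo it by averaging, in the spirit of Hoeffding's treatment of $U$-statistics~\cite{hoeffding}. Qiao et al.~\cite{qiao} obtain multiplicative accuracy by sending rare transitions to an absorbing state, and Chen et al.~\cite{chen} design a sampling distribution from coarse visitation estimates. Finally, our square-root inequality is due to Okamoto~\cite{okamoto} in the binomial case. Our bound on $\gamma^*$ uses the argument of Kiefer and Wolfowitz~\cite{kw}, which is applied to exploration in~\cite{li-agnostic}.

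\paragraph{Outline}
Section~\ref{sec:problem} defines the problem. Section~\ref{sec:algorithm} restates the algorithm of~\cite{yabe} and gives the regret bound, which is proved in Section~\ref{sec:proofs}.

\section{Causal bandit problem}\label{sec:problem}

Consider a directed acyclic graph on nodes $1,\dots,N$, numbered in topological order, and let $\cP_n$ be the set of parents of $n$. A \emph{row} at node $n$ is a pair $x=(n,\pi)$ with $\pi\in\{0,1\}^{\cP_n}$. There are $C=\sum_n2^{|\cP_n|}\ge N$ rows. Each row has two \emph{entries}, $(x,0)$ and $(x,1)$, which carry unknown probabilities with $\alpha(x,0)+\alpha(x,1)=1$.

An intervention is a vector $A\in\{0,1,*\}^N$. An experiment with $A$ generates $\omega_1,\dots,\omega_N\in\{0,1\}$ in order. If $A_n\ne*$, then $\omega_n=A_n$. Otherwise the experiment \emph{visits} the row $x=(n,\omega_{\cP_n})$ and produces the \emph{outcome} $\omega_n=k$ with probability $\alpha(x,k)$. Let $\beta(x,A)$ be the probability of visiting $x$, and let $\mu(A)$ be the probability that $\omega_N=1$.

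The learner knows the graph and a set $\cA$ of interventions. It performs $T$ experiments with interventions from $\cA$, sees all of $\omega$ each time, and returns some $\hat A\in\cA$. Its simple regret is
\[
R_T=\mu(A^*)-E[\mu(\hat A)],
\]
where $A^*$ maximizes $\mu$ over $\cA$. As in~\cite{yabe}, we take $N\ge3$ and $T\ge2$, and we treat the batch size $m:=T/(3C)$ as an integer.

\section{The algorithm of Yabe et al.}\label{sec:algorithm}

\subsection{Outline of the algorithm}

The algorithm substitutes estimates for $\alpha$ in the formulas for $\beta$ and $\mu$, after setting unreliable estimates to zero. To describe this, call $q$ a \emph{table} if $q(x,k)\ge0$ and $q(x,0)+q(x,1)\le1$ for all rows. A \emph{run} of $q$ under $A$ is an experiment with $q$ in place of $\alpha$, except that on visiting $x$ it \emph{stops} with probability $1-q(x,0)-q(x,1)$. The run \emph{succeeds} if it never stops and $\omega_N=1$. Its probabilities of visiting $x=(n,\pi)$ and of succeeding are
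\begin{align}
\beta_q(x,A)&=\rI(A_n=*)\sum_{\substack{\omega\in\{0,1\}^{n-1}\\ \omega_{\cP_n}=\pi}}\ \prod_{i<n:\,A_i=*}q\big((i,\omega_{\cP_i}),\omega_i\big),\label{eq:beta}\\
\mu_q(A)&=\sum_{\substack{\omega\in\{0,1\}^{N}\\ \omega_N=1}}\ \prod_{i:\,A_i=*}q\big((i,\omega_{\cP_i}),\omega_i\big).\label{eq:mu}
\end{align}
Here $\rI$ is the indicator function, and both sums are restricted to $\omega$ that agree with $A$ at the intervened nodes. Both quantities are nondecreasing in $q$, and $\beta_q(x,A)$ involves only rows at nodes before $n$.

For a set $F$ of entries, let $\alpha_F$ be $\alpha$ with the entries in $F$ set to zero, and write $\beta_F=\beta_{\alpha_F}$ and $\mu_F=\mu_{\alpha_F}$. For a distribution $\eta$ on $\cA$, write $\beta(x,\eta)=\sum_A\eta_A\beta(x,A)$, and likewise for estimates of $\beta$.

The \emph{frequency} of $(x,k)$ in a collection of experiments is the fraction of the visits to $x$ that have outcome $k$. If there are no visits, we set it to $1/2$. The algorithm has a parameter $\lambda$, which determines the threshold
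\[
\theta:=\frac{24e\lambda N^2C\log T}{T}.
\]
In~\cite{yabe}, this threshold is written $2eS(\lambda)$, and $\lambda=C^3/N$.

\subsection{First phase: estimation of $\beta$}

Algorithm~\ref{alg:one} uses $T/3$ experiments. It samples each row with the intervention that appears most likely to visit it.

\begin{algorithm}[H]
\caption{Estimation of $\beta$}\label{alg:one}
\begin{algorithmic}[1]
\STATE $G\leftarrow\emptyset$
\FOR{$n=1,\dots,N$ and each row $x$ at node $n$}
\STATE $\hat\beta(x,A)\leftarrow\beta_{\check\alpha}(x,A)$ for all $A\in\cA$, using the rows of $\check\alpha$ already computed
\STATE Choose $\hat A_x\in\cA$ maximizing $\hat\beta(x,\cdot)$, and put $\hat b_x\leftarrow\hat\beta(x,\hat A_x)$
\STATE Perform $m$ experiments with $\hat A_x$, and let $f(x,k)$ be the frequency of $(x,k)$ in them
\STATE For $k=0,1$, add $(x,k)$ to $G$ if $\hat b_xf(x,k)\le\theta$
\STATE For $k=0,1$, set $\check\alpha(x,k)\leftarrow f(x,k)\,\rI((x,k)\notin G)$
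\ENDFOR
\STATE $D\leftarrow G\cup\{(x,k):\hat b_x\le4C^2\theta\}$
\end{algorithmic}
\end{algorithm}

Let $K$ be the set of rows with at least one entry outside $D$, and put $r_x:=\hat b_x/C$. The last line of the algorithm ensures that
\begin{equation}\label{eq:r}
r_x>4C\theta\qquad(x\in K).
\end{equation}

\subsection{Second phase: estimation of $\alpha$}

Algorithm~\ref{alg:two} uses the other $2T/3$ experiments and selects the output.

\begin{algorithm}[H]
\caption{Estimation of $\alpha$ and selection of $\hat A$}\label{alg:two}
\begin{algorithmic}[1]
\STATE For each row $x$, perform $m$ experiments with $\hat A_x$
\STATE Choose a distribution $\hat\eta$ on $\cA$ minimizing
\[
\Phi(\eta):=\max_{A\in\cA}\sum_{x\in K}\frac{\hat\beta(x,A)^2}{\hat\beta(x,\eta)+r_x}
\]
\STATE Perform $T/3$ experiments with interventions drawn independently from $\hat\eta$
\STATE For $(x,k)\notin D$, let $\hat\alpha(x,k)$ be the frequency of $(x,k)$ in all $2T/3$ experiments of this phase; for $(x,k)\in D$, let $\hat\alpha(x,k)=0$
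\STATE \textbf{return} an intervention $\hat A\in\cA$ maximizing $\hat\mu:=\mu_{\hat\alpha}$
\end{algorithmic}
\end{algorithm}

\subsection{Regret bound}

Algorithm~\ref{alg:one} followed by Algorithm~\ref{alg:two} is Algorithm~3 of~\cite{yabe}. Its regret is governed by
\begin{equation}\label{eq:gamma}
\gamma^*:=\min_\eta\ \max_{A\in\cA}\sum_{x:\,\beta(x,A)>0}\frac{\beta(x,A)^2}{\beta(x,\eta)},
\end{equation}
where $\eta$ ranges over the distributions on $\cA$.

\begin{thm}\label{thm:main}
For every $\lambda\ge6$,
\[
R_T\le40\sqrt{\frac{\gamma^*\log(2|\cA|)}{T}}+\frac{522\,\lambda N^2C^4\log T}{T}.
\]
\end{thm}

The choice $\lambda=C^3/N$ is at least $9$ and makes the second term $522NC^7\log T/T$, so the theorem implies \eqref{eq:original}. It also implies, for every $T$, the explicit bound at the end of the proof in~\cite{yabe}, where the corresponding constants are $\sqrt{32e^6}>113$ and $384e^2>2837$.

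The next statement is not needed for Theorem~\ref{thm:main}. It sharpens the bound $\gamma^*\le\min\{NC,N|\cA|\}$ of~\cite[Proposition 2]{yabe}.

\begin{prop}\label{prop:gamma}
We have $\gamma^*\le\min\{C,N|\cA|\}$. In particular, $\gamma^*=O(N)$ for bounded in-degree.
\end{prop}

\section{Proofs}\label{sec:proofs}

After some elementary lemmas, we analyze the two phases separately in Propositions~\ref{prop:one} and~\ref{prop:two}. Section~\ref{sec:final} combines them.

\subsection{Technical lemmas}

\begin{prop}[Hoeffding's lemma~\cite{hoeffding}]\label{prop:hoeffding}
If $Y$ takes values in $[0,1]$, then $E[e^{s(Y-E[Y])}]\le e^{s^2/8}$ for all real $s$.
\end{prop}

The second tool is Chernoff's bound in Okamoto's square-root form.

\begin{lem}\label{lem:sqrt}
Let $X$ be a sum of independent Bernoulli variables, and let $M=E[X]$. Then $|\sqrt X-\sqrt M|\le\sqrt{\log T}$ with probability at least $1-2/T$.
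\end{lem}

\begin{proof}
We may assume $M>0$. Given $y>0$, define $s$ by $e^s=\sqrt{y/M}$. Since $E[e^{sX}]\le\exp(M(e^s-1))$ and $s\ge1-e^{-s}$, Markov's inequality gives
\[
\Prob(sX\ge sy)\le\exp\big(M(e^s-1)-y(1-e^{-s})\big)=\exp\big(-(\sqrt y-\sqrt M)^2\big).
\]
Apply this with $\sqrt y=\sqrt M\pm\sqrt{\log T}$. If the smaller value is not positive, the lower tail is empty.
\end{proof}

The last lemma describes the effect of modifying a table.

\begin{lem}\label{lem:run}
Fix an intervention $A$ and a row $x$.

(i) For any set $F$ of entries, both $\beta(x,A)-\beta_F(x,A)$ and $\mu(A)-\mu_F(A)$ lie between $0$ and
\[
\ell_F(A):=\sum_{(y,k)\in F}\beta_F(y,A)\,\alpha(y,k).
\]

(ii) For any table $q$, we have $\mu_q(A)=c+c_0q(x,0)+c_1q(x,1)$, where $c,c_0,c_1$ depend only on the other rows of $q$, and $c_0,c_1\in[0,\beta_q(x,A)]$.
\end{lem}

\begin{proof}
(i) Stop a run of $\alpha$ the first time it draws an entry of $F$. The result is a run of $\alpha_F$. It agrees with the original run unless it stops, and it stops with probability $\ell_F(A)$.

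(ii) A run visits $x$ at most once. Let $c$ be the probability of succeeding without visiting $x$. Let $c_k$ be the probability of visiting $x$ and succeeding when the outcome at $x$ is forced to be $k$.
\end{proof}

\subsection{Accuracy of Algorithm~\ref{alg:one}}

\begin{prop}\label{prop:one}
Let $\lambda\ge6$. With probability at least $1-6C/T$, the following hold for all $A\in\cA$ and $x\in K$:
\begin{gather}
\tfrac12\beta_D(x,A)\le\hat\beta(x,A)\le2\beta(x,A),\label{eq:a}\\
\beta(x,A)\le2\big(\hat\beta(x,A)+r_x\big),\label{eq:b}\\
0\le\mu(A)-\mu_D(A)\le8C^3\theta.\label{eq:c}
\end{gather}
\end{prop}

\begin{proof}
Fix any row $x$ and condition on the experiments before its batch. Put $b_x=\beta(x,\hat A_x)$ and $d(x,k)=|\sqrt{f(x,k)}-\sqrt{\alpha(x,k)}|\le1$. The number $t$ of visits to $x$ in the batch has law $\Bin(m,b_x)$. Given $t$, the count $tf(x,k)$ has law $\Bin(t,\alpha(x,k))$. Apply Lemma~\ref{lem:sqrt} to $t$, $tf(x,0)$ and $tf(x,1)$. With probability at least $1-6/T$,
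\[
\sqrt{mb_x}\,d(x,k)\le\big(\sqrt t+\sqrt{\log T}\big)\,d(x,k)\le2\sqrt{\log T}\qquad(k=0,1).
\]
Hence, with probability at least $1-6C/T$, every entry satisfies
\begin{equation}\label{eq:event}
b_x\,d(x,k)^2\le\frac{4\log T}{m}=\frac{\theta}{2e\lambda N^2}\le\frac{\theta}{32N^2}.
\end{equation}
The rest of the proof is deterministic on this event.

Let $\delta=1/(4N)$. We show by induction on the node of $x$ that, for all $A$ and $k$,
\begin{gather}
\tfrac12\hat\beta(x,A)\le\beta_G(x,A)\le2\hat\beta(x,A),\label{eq:indbeta}\\
(1-\delta)^2\check\alpha(x,k)\le\alpha_G(x,k)\le(1+\delta)^2\check\alpha(x,k).\label{eq:indalpha}
\end{gather}
Each product in \eqref{eq:beta} has fewer than $N$ factors, all from earlier nodes. Thus \eqref{eq:indbeta} follows from \eqref{eq:indalpha} at those nodes, because $(1-\delta)^{2N}\ge1/2$ and $(1+\delta)^{2N}\le2$. In particular $\hat b_x\le2\beta_G(x,\hat A_x)\le2b_x$, so \eqref{eq:event} yields
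\begin{equation}\label{eq:root}
\Big|\sqrt{\hat b_x\alpha(x,k)}-\sqrt{\hat b_xf(x,k)}\Big|\le\delta\sqrt\theta.
\end{equation}
If $(x,k)\notin G$, the second root exceeds $\sqrt\theta$, and dividing by it gives \eqref{eq:indalpha}. If $(x,k)\in G$, all terms of \eqref{eq:indalpha} are zero. This completes the induction, and \eqref{eq:a} follows from $\beta_D\le\beta_G\le\beta$.

It remains to bound the stopping probabilities. By \eqref{eq:indbeta}, $\beta_D(x,A)\le\beta_G(x,A)\le2\hat b_x$ for every row. For $(x,k)\in G$, \eqref{eq:root} gives $\hat b_x\alpha(x,k)\le(1+\delta)^2\theta\le2\theta$. So each entry of $G$ contributes at most $4\theta$ to $\ell_G(A)$, and likewise to $\ell_D(A)$. A row with $\hat b_x\le4C^2\theta$ contributes at most $8C^2\theta$ to $\ell_D(A)$ in total. Summing over the $C$ rows gives $\ell_G(A)\le8C\theta$ and $\ell_D(A)\le8C^3\theta$. Lemma~\ref{lem:run}(i) now gives \eqref{eq:c}. It also gives $\beta(x,A)\le2\hat\beta(x,A)+8C\theta$, which implies \eqref{eq:b} by \eqref{eq:r}.
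\end{proof}

\subsection{Accuracy of Algorithm~\ref{alg:two}}

In this subsection the result of the first phase is fixed and need not be accurate. Let $t_x$ be the number of second-phase experiments that visit $x$. Fix positive integers $\tau_x$ for $x\in K$, and put
\[
\cE:=\{t_x\ge\tau_x\text{ for all }x\in K\},\qquad
W:=\max_{A\in\cA}\sum_{x\in K}\frac{\beta_D(x,A)^2}{\tau_x}.
\]

\begin{prop}\label{prop:two}
We have $E\big[\rI(\cE)\max_{A\in\cA}|\hat\mu(A)-\mu_D(A)|\big]\le\sqrt{W\log(2|\cA|)/2}$.
\end{prop}

We first prove the same bound for independent samples of sizes $\tau_x$. Write $p_x=\alpha(x,1)$.

\begin{lem}\label{lem:fixed}
Let $\tilde p_x$ $(x\in K)$ be independent, with $\tau_x\tilde p_x\sim\Bin(\tau_x,p_x)$. Let $\tilde\alpha$ be the table that vanishes on $D$ and is given by $\tilde\alpha(x,1)=\tilde p_x$ and $\tilde\alpha(x,0)=1-\tilde p_x$ outside $D$. Then $Z_A:=\mu_{\tilde\alpha}(A)-\mu_D(A)$ satisfies
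\[
E\Big[\max_{A\in\cA}|Z_A|\Big]\le\sqrt{W\log(2|\cA|)/2}.
\]
\end{lem}

\begin{proof}
Fix $A$. Change $\alpha_D$ into $\tilde\alpha$ one row of $K$ at a time, \emph{taking later nodes first}. When $x$ is changed, the rows at earlier nodes are still those of $\alpha_D$, so $x$ is visited with probability exactly $\beta_D(x,A)$. By Lemma~\ref{lem:run}(ii), the success probability changes by $a_x(\tilde p_x-p_x)$, where
\[
a_x=c_1\rI((x,1)\notin D)-c_0\rI((x,0)\notin D),\qquad|a_x|\le\beta_D(x,A).
\]
Thus $Z_A=\sum_{x\in K}a_x(\tilde p_x-p_x)$. The coefficient $a_x$ is a function of the rows already changed, and $\tilde p_x$ is a mean of $\tau_x$ independent Bernoulli variables that are independent of those rows. By Proposition~\ref{prop:hoeffding},
\[
E\big[e^{sa_x(\tilde p_x-p_x)}\,\big|\,\text{rows already changed}\big]\le\exp\left(\frac{s^2\beta_D(x,A)^2}{8\tau_x}\right).
\]
Iterating gives $E[e^{sZ_A}]\le e^{s^2W/8}$ for all real $s$. Hence, for $s>0$,
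\[
E\Big[\max_A|Z_A|\Big]\le\frac1s\log\sum_{A\in\cA}E\big[e^{sZ_A}+e^{-sZ_A}\big]\le\frac{\log(2|\cA|)}{s}+\frac{sW}{8}.
\]
The infimum over $s$ is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For each $x\in K$ with $t_x\ge\tau_x$, select a uniformly random set of $\tau_x$ experiments among those that visit $x$, independently for different rows. Let $\tilde p_x$ be the mean of their outcomes at $x$. If $t_x<\tau_x$, let $\tilde p_x$ instead be the mean of $\tau_x$ fresh Bernoulli$(p_x)$ variables.

These variables satisfy the hypothesis of Lemma~\ref{lem:fixed}. Indeed, the interventions of the second phase do not depend on its outcomes. We may therefore draw all of them first, then generate node $1$ in all experiments, then node $2$, and so on. Just before generating node $n$, we know which experiments visit each row at $n$, so we can make the selections for these rows at that moment. Distinct rows at $n$ are visited by disjoint sets of experiments. Given everything drawn so far, the variables $\tau_x\tilde p_x$ at node $n$ are thus independent with laws $\Bin(\tau_x,p_x)$. These laws do not depend on the past, so the whole family is independent.

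Now condition instead on the complete record $\cX$ of the second phase, and suppose that $\cE$ holds. Only the selections remain random. Hence the rows of $\tilde\alpha$ are conditionally independent, and $E[\tilde\alpha\mid\cX]=\hat\alpha$. Each product in \eqref{eq:mu} takes its factors from distinct rows, so $E[\mu_{\tilde\alpha}(A)\mid\cX]=\hat\mu(A)$ on $\cE$. By Jensen's inequality,
\[
\rI(\cE)\max_A|\hat\mu(A)-\mu_D(A)|\le E\Big[\max_A|Z_A|\,\Big|\,\cX\Big].
\]
Take expectations and apply Lemma~\ref{lem:fixed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:gamma}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a first phase for which \eqref{eq:a}--\eqref{eq:c} hold. For $x\in K$, put
\[
\sigma_x:=\frac{T}{24}\big(\hat\beta(x,\hat\eta)+r_x\big),\qquad\tau_x:=\lceil\sigma_x\rceil.
\]
By \eqref{eq:r}, $\sigma_x\ge TC\theta/6\ge\log T$. The count $t_x$ is a sum of independent Bernoulli variables, and \eqref{eq:a} gives
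\[
E[t_x]\ge\frac{T}{3C}\,\beta(x,\hat A_x)+\frac T3\,\beta(x,\hat\eta)\ge4\sigma_x.
\]
By Lemma~\ref{lem:sqrt}, $\sqrt{t_x}\ge2\sqrt{\sigma_x}-\sqrt{\log T}\ge\sqrt{\sigma_x}$ with probability at least $1-2/T$. Since $t_x$ is an integer, $\cE$ fails with probability at most $2C/T$.

Let $\eta^*$ attain the minimum in \eqref{eq:gamma}. Then
\[
W\le\frac{96}{T}\,\Phi(\hat\eta)\le\frac{96}{T}\,\Phi(\eta^*)\le\frac{768\,\gamma^*}{T}.
\]
The first step uses $\beta_D\le2\hat\beta$, and the second uses the choice of $\hat\eta$. The third uses $\hat\beta\le2\beta$ in the numerators, which also removes the rows with $\beta(x,A)=0$. In the denominators it uses $\hat\beta(x,\eta^*)+r_x\ge\beta(x,\eta^*)/2$, which is \eqref{eq:b} averaged over $\eta^*$.

By \eqref{eq:c} and $\hat\mu(\hat A)\ge\hat\mu(A^*)$,
\[
\mu(A^*)-\mu(\hat A)\le8C^3\theta+\mu_D(A^*)-\mu_D(\hat A)\le8C^3\theta+2\max_A|\hat\mu(A)-\mu_D(A)|.
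\]
We apply Proposition~\ref{prop:two}, and bound the regret by $1$ when $\cE$ or the event of Proposition~\ref{prop:one} fails. This gives
\[
R_T\le\sqrt{\frac{1536\,\gamma^*\log(2|\cA|)}{T}}+\frac{192e\lambda N^2C^4\log T}{T}+\frac{8C}{T}.
\]
The theorem follows because $1536<40^2$, $192e<521.92$, and $8C\le0.01\,\lambda N^2C^4\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Let $w_x=\max_{A\in\cA}\beta(x,A)$, and discard the rows with $w_x=0$. Choose $\eta$ maximizing $\sum_xw_x\log\beta(x,\eta)$. This objective is finite at the uniform distribution, so every $\beta(x,\eta)$ is positive. Its derivative from $\eta$ towards the point mass at any $A$ is at most zero, which is the second inequality in
\[
\sum_x\frac{\beta(x,A)^2}{\beta(x,\eta)}\le\sum_xw_x\frac{\beta(x,A)}{\beta(x,\eta)}\le\sum_xw_x.
\]
The last sum is at most $C$. It is also at most $\sum_A\sum_x\beta(x,A)\le N|\cA|$, since an experiment visits at most $N$ rows.
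\end{proof}

\section{Conclusion}

The regret bound of Yabe et al.\ follows from one induction for the first phase and one subsampled martingale for the second. Proposition~\ref{prop:two} uses only the fact that the second phase is non-adaptive, so it applies to other designs as well. The original analysis needed the large value $\lambda=C^3/N$ to suppress the higher-order terms. Theorem~\ref{thm:main} shows that $\lambda=6$ is enough, which reduces the lower-order term to $O(N^2C^4\log T/T)$. We have not determined the best possible dependence of this term on the graph.

\end{document}
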